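\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}

\title{A short proof of global convergence\\ for Riemannian coordinate descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the global convergence theorem of Hamed and Hosseini for cyclic Riemannian coordinate descent with a retraction and an isometric vector transport. The proof is one summation by parts, in which only consecutive gradients are compared. It needs no lemma on the drift of the gradient during a sweep, and it gives the classical Euclidean rate on every manifold, so the constant is linear rather than quadratic in the number of blocks. We also clarify the Lipschitz hypothesis of the theorem and deduce the rate of their method for Tucker decomposition.
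\end{abstract}

\section{Introduction}
A Tucker approximation of a tensor is determined by one subspace for each mode. Finding the best one is an optimization problem on a product of Grassmann manifolds, and it is natural to improve the subspaces one at a time. Hamed and Hosseini \cite{HH} do this with their Riemannian Preconditioned Coordinate Descent (RPCD) method.

They analyze RPCD as an instance of Tangent Subspace Descent (TSD) \cite{GH}. This method splits the tangent space into $m$ orthogonal blocks and takes a gradient step of size $1/L_k$ in the $k$th block, for $k=1,\dots,m$. We call these $m$ steps a \emph{sweep}. Their main result \cite[Theorem 4.10]{HH} states that the gradient tends to zero and that, after $t$ sweeps,
\begin{equation}\label{eq:HH}
\min_{1\le i\le t}\|\nabla f(x^{i-1})\|\le
\sqrt{\frac{4L_{\max}(1+Cm)\big(f(x^0)-f(x^t)\big)}{t}},
\qquad C=\frac{(m-1)L^2}{L_{\min}^2}.
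\end{equation}
Here $L$ is a Lipschitz constant, and $L_{\min}$ and $L_{\max}$ are the smallest and largest of the $L_k$. For product manifolds, a second argument lowers $C$ to $L^2/L_{\min}^2$.

The known proof works block by block. For each block, it bounds how far the gradient has drifted over all the preceding steps of the sweep, and then it estimates the resulting double sum. In this way the change of gradient caused by one step is charged again to every later block. We instead follow a single vector, the part of the gradient that lies in the blocks not yet visited. It starts as the full gradient and ends as zero, so its increments telescope, and each step is charged once. This gives the following results.
\begin{itemize}
\item We prove \eqref{eq:HH} from one identity and the triangle and Cauchy--Schwarz inequalities. The whole argument is Lemma \ref{lem:dec} and Theorem \ref{thm:main}, and it quotes no earlier result.
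\item The same argument gives the smaller value $C=L^2/L_{\min}^2$ on every manifold. It therefore replaces both arguments of \cite{HH}.
\item We clarify the role of $L$. In \cite{HH} it is defined by a radial condition, but it is used as a Lipschitz constant of the transported gradient. Our theorem assumes the property that is used. With only the usual radial condition, we show that \eqref{eq:HH} is false for general transports, and that it holds with both values of $C$ on Riemannian products.
\end{itemize}

\subsection{Related work}
The block-by-block argument goes back to the Euclidean analysis of Beck and Tetruashvili \cite{BT}. Cai, Song, Wright and Diakonikolas \cite{CSWD} gave a short Euclidean analysis of nonconvex composite problems under a Lipschitz condition on each block of the gradient. Sun and Hong \cite[Lemma 4.1]{SH} wrote the full gradient as the vector of block gradients used in the sweep plus a strictly triangular remainder, which they expressed through second derivatives. We use the same splitting, but we treat the remainder by Abel's summation by parts. These Euclidean analyses use the fact that the steps of a sweep are the orthogonal components of one displacement vector. That fact is not available on a general manifold, and our main proof does without it.

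The closest work is that of Gutman and Ho-Nguyen \cite{GH}, who introduced TSD with the exponential map and parallel transport. Their Lemma 4.3 bounds the drift and their Lemma 4.1 turns this into a decrease of the cost. The proof in \cite{HH} refers to these two lemmas. The resulting constant is quadratic in the number of blocks, as is the cyclic bound of Han, Jawanpuria and Mishra \cite[Theorem 4.2]{HJM}. Both \cite{GH} and \cite{HJM} also allow rules for choosing the blocks that we do not consider. Peng and Vidal \cite{PV} and Li, Balzano, Needell and Lyu \cite{LBNL} studied several block methods on products of manifolds. For Tucker decomposition, Li, Wang and Yang \cite{LWY} recently analyzed alternating subspace iteration, which is the iteration that RPCD performs with unit step size.

Section 2 collects the definitions and Section 3 describes the algorithms. The proofs are in Section 4, and Section 5 concludes.

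\section{Preliminaries and background}
Throughout, $\M$ is a Riemannian manifold and $f:\M\to\mathbb{R}$ is continuously differentiable, with Riemannian gradient $\nabla f$. We omit the base point from norms and inner products.

\begin{definition}[Retraction and isometric transport \cite{AMS}]
A retraction is a smooth family of maps $\R_x:T_x\M\to\M$ with $\R_x(0)=x$ and $D\R_x(0)=\mathrm{id}$. An isometric vector transport assigns to each step $y=\R_x(\xi)$ a linear isometry $\T_x^y:T_x\M\to T_y\M$. We write $\T_y^x$ for its inverse.
\end{definition}

\begin{definition}[Restricted Lipschitz-type gradient \cite{BAC}]
The function $f$ has a restricted Lipschitz-type gradient if, for some $L_g>0$ and all $x$ and $\xi\in T_x\M$,
\begin{equation}\label{eq:upper}
f(\R_x(\xi))\le f(x)+\langle\nabla f(x),\xi\rangle+\tfrac{L_g}{2}\|\xi\|^2 .
\end{equation}
\end{definition}

\begin{definition}[Lipschitz transported gradient]
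The transported gradient is $L$-Lipschitz along a step $y=\R_x(\xi)$ if
\begin{equation}\label{eq:lip}
\|\nabla f(x)-\T_y^x\nabla f(y)\|\le L\|\xi\| .
\end{equation}
\end{definition}

Inequality \eqref{eq:lip} is how the constant $L=L_{RL}$ is used in \cite{HH}. It replaces the transported-gradient constant of \cite{GH} in the proof of Lemma 4.9 there, and the inequality appears in the display following the proof of Theorem 4.11. We return to the radial definition of $L_{RL}$ in Section \ref{sec:radial}.

\begin{definition}[Retraction-convex function]
The function $f$ is retraction-convex if $s\mapsto f(\R_x(s\eta))$ is convex for all $x$ and $\eta\in T_x\M$. In that case $f(\R_x(\eta))\ge f(x)+\langle\nabla f(x),\eta\rangle$.
\end{definition}

\section{Problem statement}
We minimize $f$ over $\M$ by the following method \cite[Algorithm 4.1]{HH}.

\begin{algo}[TSD with retraction and vector transport]\label{alg:tsd}
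Choose $x^0\in\M$ and orthogonal projections $P_1,\dots,P_m$ onto mutually orthogonal subspaces that span $T_{x^0}\M$. In sweep $t=1,2,\dots$, put $y^0=x^{t-1}$ and, for $k=1,\dots,m$, compute
\[
\xi_k=-\frac1{L_k}P_k\nabla f(y^{k-1}),\qquad
y^k=\R_{y^{k-1}}(\xi_k),\qquad
P_i\leftarrow \T_{y^{k-1}}^{y^k}\,P_i\,\T_{y^k}^{y^{k-1}}\quad(1\le i\le m).
\]
Then put $x^t=y^m$.
\end{algo}

The block constants $L_1,\dots,L_m$ are any positive numbers such that, in every sweep,
\begin{equation}\label{eq:block}
f(y^k)\le f(y^{k-1})+\langle\nabla f(y^{k-1}),\xi_k\rangle+\tfrac{L_k}{2}\|\xi_k\|^2 .
\end{equation}
They exist under \eqref{eq:upper}, since $L_k=L_g$ is one choice.

\subsection{Riemannian Preconditioned Coordinate Descent}\label{sec:rpcd}
For a tensor $\mathcal X\in\mathbb{R}^{n_1\times\cdots\times n_d}$, the Tucker problem is to minimize
\[
f(U_1,\dots,U_d)=-\tfrac12\|\mathcal X\times_1U_1^T\times_2\cdots\times_dU_d^T\|_F^2
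\]
over the column spaces of matrices $U_i\in\mathbb{R}^{n_i\times r_i}$ with $U_i^TU_i=I$. As a function of one factor $U=U_i$, the cost is $-\frac12\|U^TY\|_F^2$, where $Y$ is the mode-$i$ unfolding of $\mathcal X$ contracted with the other factors.

Tangent vectors of this factor are matrices $\xi$ with $U^T\xi=0$, and $\R_U(\xi)$ is the column space of $U+\xi$. The metric of \cite{HH} is $\operatorname{trace}(\xi^T\eta\lambda_i)$, where $\lambda_i=U^TYY^TU$, and different factors are orthogonal. As in \cite{HH}, the matrices $\lambda_i$ are assumed to be invertible at all iterates. The $i$th block of the gradient is then $U-YY^TU\lambda_i^{-1}$. RPCD with unit step size, the choice made in \cite{HH}, thus replaces $U$ by an orthonormal basis of the range of $YY^TU$, for $i=1,\dots,d$ in turn.

\section{Convergence analysis}
We first bound the gradient by the decrease achieved in one sweep.

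\begin{lemma}[Sufficient decrease]\label{lem:dec}
If \eqref{eq:lip} and \eqref{eq:block} hold along the steps of a sweep of Algorithm \ref{alg:tsd}, then
\begin{equation}\label{eq:dec}
\|\nabla f(y^0)\|^2\le K\big(f(y^0)-f(y^m)\big),
\qquad K=4\Big(L_{\max}+\frac{(m-1)L^2}{L_{\min}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Identify each tangent space of the sweep with the preceding one through the transport. This preserves norms and, by the update rule, makes the projections $P_i$ constant. Write $g_k=\nabla f(y^k)$ and $\Delta=f(y^0)-f(y^m)$. Since $P_kg_{k-1}=-L_k\xi_k$, summing \eqref{eq:block} gives $\sum_kL_k\|\xi_k\|^2\le2\Delta$.

Let $Q_k=P_{k+1}+\dots+P_m$ be the orthogonal projection onto the blocks not yet visited. Since $Q_0=I$, $Q_m=0$ and $Q_{k-1}=P_k+Q_k$,
\begin{equation}\label{eq:abel}
g_0=\sum_{k=1}^m\big(Q_{k-1}g_{k-1}-Q_kg_k\big)
=\underbrace{\sum_{k=1}^mP_kg_{k-1}}_{v}
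+\underbrace{\sum_{k=1}^{m-1}Q_k(g_{k-1}-g_k)}_{e}.
\end{equation}
The terms of $v$ are orthogonal, and the $k$th term of $e$ has norm at most $L\|\xi_k\|$ by \eqref{eq:lip}. Hence
\[
\|v\|^2=\sum_kL_k^2\|\xi_k\|^2\le2L_{\max}\Delta,
\qquad
\|e\|^2\le(m-1)L^2\sum_k\|\xi_k\|^2\le\frac{2(m-1)L^2}{L_{\min}}\Delta,
\]
and $\|g_0\|^2\le2\|v\|^2+2\|e\|^2\le K\Delta$.
\end{proof}

The passage from sufficient decrease to a rate is standard \cite{BT,BAC}.

\begin{theorem}[Global convergence]\label{thm:main}
Let $f$ be bounded below, and let \eqref{eq:lip} and \eqref{eq:block} hold along the steps of Algorithm \ref{alg:tsd}. Then $\|\nabla f(x^t)\|\to0$ and, for all $t\ge1$,
\begin{equation}\label{eq:rate}
\min_{1\le i\le t}\|\nabla f(x^{i-1})\|\le\sqrt{\frac{K\big(f(x^0)-f(x^t)\big)}{t}} .
\end{equation}
In particular, \eqref{eq:HH} holds both with $C=(m-1)L^2/L_{\min}^2$ and with $C=L^2/L_{\min}^2$.
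\end{theorem}

\begin{proof}
Summing \eqref{eq:dec} over the sweeps gives $\sum_{i=1}^t\|\nabla f(x^{i-1})\|^2\le K(f(x^0)-f(x^t))$, which implies \eqref{eq:rate}. The right-hand side is bounded in $t$, so the terms of the sum tend to zero. Finally, $K\le4L_{\max}(1+(m-1)L^2/L_{\min}^2)\le4L_{\max}(1+Cm)$ for either value of $C$.
\end{proof}

This completes the proof of the main theorem. The convex rate and the rate for RPCD follow from it in the usual way.

\begin{theorem}[Retraction-convex case]\label{thm:convex}
In the setting of Theorem \ref{thm:main}, let $f$ be retraction-convex with minimizer $x^*$, and put $A_s=f(x^s)-f(x^*)$. Suppose that $D>0$ and that $x^*=\R_{x^s}(\eta_s)$ with $\|\eta_s\|\le D$ for $1\le s\le t$. Then
\[
A_{t+1}\le\frac{KD^2A_1}{KD^2+tA_1}.
\]
\end{theorem}

\begin{proof}
The sequence $A_s$ is nonincreasing, and we may assume $A_{t+1}>0$. Convexity gives $A_s\le D\|\nabla f(x^s)\|$, so \eqref{eq:dec} yields $A_sA_{s+1}\le A_s^2\le KD^2(A_s-A_{s+1})$. Thus $1/A_{s+1}-1/A_s\ge1/(KD^2)$, and we sum over $s=1,\dots,t$.
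\end{proof}

In \cite[Theorem 4.11]{HH} this bound is printed with $\|\eta_t\|$ in place of $D$, but a bound on the earlier $\eta_s$ is needed. For $f(x)=x^2/2$ on $\mathbb{R}$ with $m=1$, $L_1=2$ and $x^0\ne0$, we have $A_{t+1}=\eta_t^2/8$, which exceeds $K\eta_t^2/t$ for large $t$.

\begin{corollary}[RPCD]\label{cor:rpcd}
Suppose that \eqref{eq:lip} holds along the steps of RPCD for an isometric transport that preserves the factors. Then RPCD with unit step size satisfies the conclusions of Theorem \ref{thm:main} with $m=d$ and $L_1=\dots=L_d=1$.
\end{corollary}

\begin{proof}
For such a transport, RPCD is Algorithm \ref{alg:tsd} with $L_k=1$. Also $f\ge-\frac12\|\mathcal X\|_F^2$. It remains to check \eqref{eq:block}, which is the familiar alternating least squares comparison. In the notation of Section \ref{sec:rpcd}, for $U^T\xi=0$,
\begin{align*}
\|Y\|_F^2+2f(\R_U(\xi))&=\min_B\|Y-(U+\xi)B\|_F^2\le\|Y-(U+\xi)U^TY\|_F^2\\
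&=\|Y\|_F^2+2f(U)-2\operatorname{trace}(\xi^TYY^TU)+\operatorname{trace}(\xi^T\xi\lambda_i).
\end{align*}
In the preconditioned metric, the last two terms equal $2\langle\nabla f,\xi\rangle+\|\xi\|^2$.
\end{proof}

\subsection{The radial Lipschitz condition}\label{sec:radial}
Nothing above depends on this subsection, which compares \eqref{eq:lip} with the wording of \cite[Definition 4.2]{HH}. With $\phi(s)=f(\R_x(s\xi))$, that definition requires
\begin{equation}\label{eq:radial}
|\phi'(r)-\phi'(0)|\le rL\|\xi\|\qquad(x\in\M,\ \xi\in T_x\M,\ r>0).
\end{equation}
Taken literally, this is a degenerate case of our hypothesis. Replacing $(\xi,r)$ by $(c\xi,r/c)$ multiplies the left side by $c$ and leaves the right side unchanged. Letting $c\to\infty$ shows that every $\phi$ is affine. If $f$ is bounded below, then $\nabla f=0$, and \eqref{eq:lip} holds.

The usual radial condition imposes \eqref{eq:radial} only for $\|\xi\|=1$; compare \cite[Definition 7.4.1]{AMS}. It places no restriction on the transport, and so it cannot replace \eqref{eq:lip} in general.

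\begin{example}
On $\mathbb{R}^2$, let $f(x)=\frac12\|x\|^2$ and $\R_x(\xi)=x+\xi$. Let $\T_x^y$ be the rotation by the angle $\frac\pi2(x_1-y_1)$, which is a smooth isometric transport. The radial and block constants are all $1$. Start at $x^0=(1,3)$ with the two coordinate projections. The first step leads to $(0,3)$ and turns the second block into the horizontal axis, so the second step is zero. Thus $f(x^0)-f(x^1)=\frac12$, and \eqref{eq:HH} with $t=1$ would assert that $\sqrt{10}\le\sqrt6$.
\end{example}

On a Riemannian product the radial condition does suffice, with no loss in the constants.

\begin{proposition}[Product manifolds]\label{prop:product}
Let $\M=\M_1\times\dots\times\M_m$ carry the product metric and a product retraction, and let the blocks at every iterate be the tangent spaces of the factors. Let $f$ be bounded below and satisfy \eqref{eq:block}, and let \eqref{eq:radial} hold for unit vectors with $L>0$. Then $\|\nabla f(x^t)\|\to0$, and \eqref{eq:HH} holds with either value of $C$.
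\end{proposition}

\begin{proof}
The iterates do not depend on the transport, so we take one that is the identity on the factors that do not move. Lemma \ref{lem:dec} used \eqref{eq:lip} only to bound $e$, and $e=0$ if $m=1$. For $m\ge2$ we show that
\begin{equation}\label{eq:e}
\|e\|^2\le mL^2\sum_k\|\xi_k\|^2 .
\end{equation}
This gives \eqref{eq:dec} with the constant $4(L_{\max}+mL^2/L_{\min})$, which is at most $4L_{\max}(1+Cm)$ for either $C$. The proof of Theorem \ref{thm:main} then applies.

Integrating the radial condition gives $|f(\R_x(\zeta))-f(x)-\langle\nabla f(x),\zeta\rangle|\le\frac L2\|\zeta\|^2$ for all $x$ and $\zeta$. Let $0\le j<k$, $\zeta=\xi_{j+1}+\dots+\xi_k$ and $\eta\in\operatorname{Im}Q_k$. Since $\R$ acts factor by factor, $z_\pm:=\R_{y^j}(\zeta\pm\eta)=\R_{y^k}(\pm\eta)$. Expanding $f(z_+)-f(z_-)$ at $y^j$ and at $y^k$ gives
\[
2\langle g_j-g_k,\eta\rangle\le L\big(\|\zeta\|^2+\|\eta\|^2\big)+L\|\eta\|^2 .
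\]
The choice $\eta=Q_k(g_j-g_k)/(2L)$ yields
\begin{equation}\label{eq:cross}
\|Q_k(g_j-g_k)\|^2\le2L^2\sum_{j<i\le k}\|\xi_i\|^2 .
\end{equation}
Put $w_k=Q_k(g_{k-1}-g_k)$ and $e_k=w_1+\dots+w_k$, so that $e=e_{m-1}$ and $Q_ke_k=Q_k(g_0-g_k)$. For $2\le k<m$,
\[
\|e_k\|^2-\|e_{k-1}\|^2=2\langle Q_ke_k,w_k\rangle-\|w_k\|^2\le\|w_k\|^2+\tfrac12\|Q_k(g_0-g_k)\|^2 .
\]
Sum these inequalities, add $\|e_1\|^2=\|w_1\|^2$, and apply \eqref{eq:cross} with $j=k-1$ and with $j=0$. The result is $\|e\|^2\le(2+(m-2))L^2\sum_k\|\xi_k\|^2$, which is \eqref{eq:e}.
\end{proof}

The metric of RPCD is not a product metric, because $\lambda_i$ depends on the other factors. This is why Corollary \ref{cor:rpcd} is derived from Theorem \ref{thm:main}, which needs no product structure.

\section{Conclusion}
We proved the global convergence theorem for cyclic Riemannian coordinate descent from the single identity \eqref{eq:abel}. Since only consecutive gradients are compared, the classical Euclidean rate holds on every manifold under the one-step condition \eqref{eq:lip}. It would be interesting to know whether the same summation shortens the analysis of the non-orthogonal selection rules in \cite{GH,HJM}.

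\end{document}
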